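# A short proof of convergence of the penalty–regularization method for multivalued pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a simpler proof of a theorem of Djafari Rouhani, Khan and Raciti on penalized and regularized variational inequalities in Hilbert space, with perturbed pseudo-monotone maps and Mosco convergent constraint sets. Under their growth condition, taken with a nonnegative constant as their proof requires, a single inequality shows that approximate solutions exist, are bounded and are asymptotically feasible. One lemma handles every passage to the limit. No existence theorem for pseudo-monotone maps is assumed, and the map need not be bounded.

**Keywords** Variational inequalities · Penalization · Regularization · Pseudo-monotone maps · Mosco convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, not necessarily separable. Given a map $F:\mathcal H\rightrightarrows\mathcal H$, a convex function $\varphi:\mathcal H\to\mathbb R$ and a nonempty closed convex set $\Omega\subset\mathcal H$, we seek $x\in\Omega$ and $w\in F(x)$ with

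$$\langle w,x-z\rangle+\varphi(x)-\varphi(z)\le0,\quad\forall z\in\Omega. \tag{1}$$

The set of such points $x$ is written $S(F,\varphi,\Omega)$.

Pseudo-monotone operators go back to Brézis [4], and their multivalued theory to Browder and Hess [5] and Kenmochi [12]. Regularization on approximately given sets was studied in Ref. [13] for single-valued pseudo-monotone operators and in Ref. [1] for multivalued monotone ones. Djafari Rouhani, Khan and Raciti [6, Theorem 3.1] combined regularization with a penalty for multivalued pseudo-monotone maps, allowing all three data in (1) to be perturbed. They showed that the approximate problems are solvable and that their solutions have a subsequence converging weakly to a solution of (1). For later work on regularization, see Ref. [3].

The proof in Ref. [6] is the only one of that theorem known to us. It rests on three quoted results: Kenmochi's existence theorem, a closedness result of Browder and Hess, and the convergence of projections onto Mosco convergent sets. To show that the weak limit lies in $\Omega$, it passes to the limit in the penalty operators and applies Minty's argument. Later analyses of related penalty methods also pass to the limit in the penalty operator, see [9, Theorem 5.1] and [8, Corollary 13].

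Our proof uses none of the three results and takes no limit of penalty operators. It rests on two observations.

First, the regularization and penalty terms form the gradient of a convex function, which can be added to $\varphi$. One inequality for the values of this function gives coercivity, the bound on the solutions, and their distance to the constraint sets. The function is familiar from minimization problems, see Ref. [14, Example 4.3]. Pairing a distance estimate with an approximate inequality is also the form of the convergence criterion in Ref. [8], which concerns strongly monotone Lipschitz operators.

Second, existence follows from the same lemma as convergence. If each Galerkin space is enlarged by the current residual, the residuals are mutually orthogonal, and Bessel's inequality supplies the test points that the lemma needs. We borrow this orthogonality from the conjugate gradient method [10].

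Section 2 contains the lemma and the existence statement. Section 3 proves the theorem of Ref. [6] without its assumption that $F$ is bounded. The sign of one constant is left unstated in Ref. [6], and Remark 3.1 shows why it has to be read as nonnegative.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a nonempty closed convex set $C$, the projection onto $C$ is $P_C$ and the distance to $C$ is $d(\cdot,C)$. Besides basic Hilbert space theory and the uniform boundedness principle, we use three textbook facts. For the first two see Ref. [2]; the third is Kakutani's theorem [11].

(F1) A lower semicontinuous convex function $\psi:\mathcal H\to\mathbb R$ is continuous and weakly lower semicontinuous. Its subdifferential is locally bounded and has nonempty convex values. If $x_k\to x$, $s_k\in\partial\psi(x_k)$ and $s_k\rightharpoonup s$, then $s\in\partial\psi(x)$.

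(F2) The function $\frac12d(\cdot,C)^2$ is convex and differentiable, with gradient $I-P_C$. If $g$ is convex and differentiable, then $\partial(\psi+g)=\partial\psi+\nabla g$.

(F3) A set-valued map of a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point if it has a closed graph and nonempty convex values.

The conditions on a map $A:\mathcal H\rightrightarrows\mathcal H$ are labeled as in Ref. [6].

$(C_1)$ Every value of $A$ is nonempty, bounded, closed and convex.

$(C_2)$ Whenever $x_k\rightharpoonup x$, $w_k\in A(x_k)$ and $\limsup_k\langle w_k,x_k-x\rangle\le0$, every $y\in\mathcal H$ admits $v\in A(x)$ with $\liminf_k\langle w_k,x_k-y\rangle\ge\langle v,x-y\rangle$.

$(C_4)$ For every $y\in\mathcal H$ and every bounded set $B$, the numbers $\langle w,x-y\rangle$ with $x\in B$ and $w\in A(x)$ are bounded below.

The next lemma combines two classical arguments. One is the proof of local boundedness for maps of monotone type (cf. Ref. [7]), and the other is the separation argument of Ref. [5].

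**Lemma 2.1** *Let $A$ satisfy $(C_1)$, $(C_2)$ and $(C_4)$, let $\psi:\mathcal H\to\mathbb R$ be convex and continuous, and let $K\subset\mathcal H$ be closed and convex. Let $x_k\rightharpoonup x\in K$ and $w_k\in A(x_k)$. Suppose that for every $z\in K$ there are $u_k\in\mathcal H$ with $u_k\to z$ and*

$$\limsup_{k\to\infty}\,[\langle w_k,x_k-u_k\rangle+\psi(x_k)-\psi(u_k)]\le0. \tag{2}$$

*Then a subsequence of $(w_k)$ converges weakly to an element of $A(x)$, and $x\in S(A,\psi,K)$.*

*Proof* By (2) and (F1),

$$\limsup_{k\to\infty}\langle w_k,x_k-u_k\rangle\le\psi(z)-\psi(x). \tag{3}$$

Take the sequence $(u_k)$ belonging to $z=x$. For every $h\in\mathcal H$, (3) and $(C_4)$ give a constant $c_h$ such that

$$\langle w_k,h\rangle=\langle w_k,x_k-u_k\rangle-\langle w_k,x_k-x-h\rangle+\langle w_k,u_k-x\rangle\le c_h+\|w_k\|\|u_k-x\|.$$

Thus the vectors $w_k/(1+\|w_k\|\|u_k-x\|)$ are weakly bounded, and hence bounded in norm by some $L$. For large $k$ we have $L\|u_k-x\|\le\frac12$, so $\|w_k\|\le2L$.

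We may therefore replace $u_k$ by $z$ in (3), for every $z\in K$, and pass to a subsequence with $w_k\rightharpoonup w$. The case $z=x$ shows that $(C_2)$ applies, and $(C_2)$ with $y=x$ then gives $\langle w_k,x_k-x\rangle\to0$. Hence

$$\langle w_k,x_k-y\rangle\to\langle w,x-y\rangle,\quad\forall y\in\mathcal H.$$

Now (3) reads $\langle w,x-z\rangle+\psi(x)-\psi(z)\le0$ for all $z\in K$. Moreover, by $(C_2)$ with $y=x-h$, every $h\in\mathcal H$ admits $v\in A(x)$ with $\langle v,h\rangle\le\langle w,h\rangle$. So $w$ cannot be strictly separated from the closed convex set $A(x)$, and $w\in A(x)$. □

Existence results of the following kind are well known [5,12]. The lemma yields a short proof.

**Theorem 2.1** *Let $A$ and $\psi$ be as in Lemma 2.1. Suppose that, for some $z_0\in\mathcal H$ and $R>\|z_0\|$,*

$$\langle w,x-z_0\rangle+\psi(x)-\psi(z_0)>0\quad\text{whenever }\|x\|=R,\ w\in A(x). \tag{4}$$

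*Then $S(A,\psi,\mathcal H)\ne\emptyset$.*

*Proof* Let $M$ be a finite-dimensional subspace containing $z_0$, and let $B=\{x\in M:\|x\|\le R\}$. On $B$, the map $T=P_M(A+\partial\psi)$ has nonempty convex values. Its graph is compact by (F1) and Lemma 2.1, the latter applied to sequences $x_k\to x$ with $K=\{x\}$ and $u_k=x_k$. Choose a closed ball $D$ of $M$ containing $T(B)$, and apply (F3) on $B\times D$ to

$$(x,t)\mapsto\{P_B(x-t)\}\times T(x).$$

We obtain $x\in B$, $w\in A(x)$ and $r\in w+\partial\psi(x)$ such that $\langle r,x-z\rangle\le0$ for all $z\in B$. By the subgradient inequality,

$$\langle w,x-z\rangle+\psi(x)-\psi(z)\le\langle r,x-z\rangle,\quad\forall z\in\mathcal H. \tag{5}$$

Taking $z=z_0$ and using (4), we get $\|x\|<R$. Thus $x$ is interior to $B$ in $M$, and $r\perp M$.

Start from $M_1=\mathbb Rz_0$. Let $(x_k,w_k,r_k)$ be such a triple for $M_k$, and put $M_{k+1}=M_k+\mathbb Rr_k$. The $r_k$ are mutually orthogonal, so Bessel's inequality gives

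$$u_k:=z-P_{\mathbb Rr_k}z\to z,\quad\forall z\in\mathcal H.$$

Both $x_k$ and $u_k$ are orthogonal to $r_k$, so (5) implies (2). Apply Lemma 2.1 with $K=\mathcal H$ to a weakly convergent subsequence of the bounded sequence $(x_k)$. □

## 3 Main results

The assumptions on the data $(F,\varphi,\Omega)$ and their perturbations $(F_n,\varphi_n,\Omega_n)$ are those of Ref. [6]. In them, $\alpha_n,\delta_n>0$, and $\kappa,\ell:\mathbb R_+\to\mathbb R_+$ are bounded on bounded sets.

$(A_1)$ The sets $\Omega_n$ are nonempty, closed and convex, and tend to $\Omega$ in the sense of Mosco [15]:

- (a) if $u_k\in\Omega_{n_k}$ along a subsequence and $u_k\rightharpoonup u$, then $u\in\Omega$;
- (b) every point of $\Omega$ is the strong limit of points $u_n\in\Omega_n$.

$(A_2)$ Each $F_n$ satisfies $(C_1)$, $(C_2)$ and $(C_4)$. For all $x\in\mathcal H$, the Hausdorff distance between $F_n(x)$ and $F(x)$ is at most $\alpha_n\kappa(\|x\|)$.

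$(A_3)$ Each $\varphi_n:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, and $|\varphi_n(x)-\varphi(x)|\le\delta_n\ell(\|x\|)$ for all $x\in\mathcal H$.

$(A_4)$ Conditions $(C_1)$, $(C_2)$ and $(C_4)$ hold for $F$, and $\varphi$ is convex and continuous.

For $\epsilon_n,\beta_n>0$, the penalized and regularized problem asks for $x_n\in\mathcal H$ and $w_n\in F_n(x_n)$ with

$$\langle w_n+\epsilon_nx_n+\beta_n^{-1}(x_n-P_{\Omega_n}x_n),z-x_n\rangle\ge\varphi_n(x_n)-\varphi_n(z),\quad\forall z\in\mathcal H. \tag{6}$$

Let $S_n$ be the set of such points $x_n$.

**Theorem 3.1** *Let $(A_1)$–$(A_4)$ hold. Suppose that there are real constants $k_1,k_2$ and points $z_n\in\Omega_n$ with $\|z_n\|<k_1$ and*

$$\langle w,x-z_n\rangle+\varphi_n(x)-\varphi_n(z_n)\ge k_2\|x\|,\quad\forall x\in\mathcal H,\ w\in F_n(x). \tag{7}$$

*Then every $S_n$ is nonempty. If $\epsilon_n,\beta_n,\alpha_n,\delta_n\to0$ and $x_n\in S_n$, then every weak limit of a subsequence of $(x_n)$ lies in $S(F,\varphi,\Omega)$. If also $k_2\ge0$, then $\|x_n\|<k_1$, so some subsequence of $(x_n)$ converges weakly to a point of $S(F,\varphi,\Omega)$.*

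*Proof* Put

$$g_n(x)=\frac{\epsilon_n}2\|x\|^2+\frac1{2\beta_n}d(x,\Omega_n)^2,\qquad\psi_n=\varphi_n+g_n.$$

By (F2), inequality (6) says that $-w_n\in\partial\varphi_n(x_n)+\nabla g_n(x_n)=\partial\psi_n(x_n)$. It is therefore equivalent to

$$\langle w_n,x_n-z\rangle+\psi_n(x_n)-\psi_n(z)\le0,\quad\forall z\in\mathcal H, \tag{8}$$

and $S_n=S(F_n,\psi_n,\mathcal H)$. Adding $g_n(x)-g_n(z_n)$ to (7) gives, for all $x\in\mathcal H$ and $w\in F_n(x)$,

$$\langle w,x-z_n\rangle+\psi_n(x)-\psi_n(z_n)\ge k_2\|x\|+\frac{\epsilon_n}2\left(\|x\|^2-\|z_n\|^2\right)+\frac{d(x,\Omega_n)^2}{2\beta_n}. \tag{9}$$

The right side is positive for large $\|x\|$, so $S_n\neq\emptyset$ by Theorem 2.1. At a solution $(x_n,w_n)$, the left side is nonpositive by (8). This gives $\|x_n\|\le\|z_n\|<k_1$ when $k_2\ge0$, and for any $k_2$ it gives

$$d(x_n,\Omega_n)^2\le\beta_n\left(\epsilon_nk_1^2-2k_2\|x_n\|\right). \tag{10}$$

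Now let the four parameters tend to zero, and let $x_n\rightharpoonup x$ along a subsequence, to which we restrict $n$. This subsequence is bounded, so $d(x_n,\Omega_n)\to0$ by (10). Hence $P_{\Omega_n}x_n\rightharpoonup x$, and $x\in\Omega$ by $(A_1)$(a).

Given $z\in\Omega$, use $(A_1)$(b) to choose $u_n\in\Omega_n$ with $u_n\to z$. By (8),

$$\langle w_n,x_n-u_n\rangle+\varphi_n(x_n)-\varphi_n(u_n)\le g_n(u_n)-g_n(x_n)\le\frac{\epsilon_n}2\|u_n\|^2\to0.$$

Let $v_n=P_{F(x_n)}w_n$. Since $(x_n)$ and $(u_n)$ are bounded, $(A_2)$ and $(A_3)$ show that replacing $w_n$ by $v_n$ and $\varphi_n$ by $\varphi$ changes the left side by $O(\alpha_n+\delta_n)$. Lemma 2.1 therefore applies to the pairs $(x_n,v_n)$ with $(A,\psi,K)=(F,\varphi,\Omega)$, and gives $x\in S(F,\varphi,\Omega)$. □

**Remark 3.1** The statement in Ref. [6] gives no sign for $k_2$, but its proof uses $k_2\ge0$ when it discards the term $k_2\|x_n\|$. Without this condition the last assertion of Theorem 3.1 fails, even for bounded $F$. Take $\mathcal H=\Omega=\Omega_n=\mathbb R$, $F=F_n\equiv\{1\}$, $\varphi=\varphi_n=0$ and $z_n=0$. Then (7) holds with $k_2=-1$, while $S_n=\{-1/\epsilon_n\}$ and (1) has no solution.

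**Remark 3.2** Most of Sect. 2 proves what Ref. [6] quotes or assumes. If Kenmochi's theorem is quoted, as it is there, Theorem 2.1 can be omitted, because the right side of (9) grows quadratically. If $F$ is also assumed bounded, the uniform boundedness step in Lemma 2.1 can be omitted too. The argument then consists of (3), the second half of that lemma, and the proof of Theorem 3.1.
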